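# Safety at Every Step Is Nearly Free up to Twice the Risk: A Phase Transition in Reward-Free RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Yang and Liang (2023) showed that bounding the expected cost of each episode hardly changes the sample complexity of reward-free reinforcement learning (RF-RL). Such a bound is checked only when the episode starts, so it permits arbitrarily dangerous behavior on a rare branch. We instead require the expected future cost to stay below a threshold at every step, given the history so far.

Let $\theta$ be the ratio of the safety margin in planning to the safety margin in exploration. For fixed risk levels and horizons above a polylogarithmic threshold, we prove that the minimax sample complexity in tabular MDPs is
$$\tilde\Theta\big(HS^2A\,\epsilon^{-\max\{2,\theta\}}\big).$$
When a risk-free fallback exists, exploration therefore keeps the unconstrained rate exactly when the final policy may take at most twice the risk allowed during learning. One algorithm, STEER, attains this rate for all planning thresholds simultaneously. For low-rank MDPs with unknown features, where episode-wise safety has a polynomial price, we show that safety at every step requires $2^{\Omega(H)}$ episodes, even at rank three and with $\theta=1$.

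## 1 Introduction

In RF-RL, an agent collects data without knowing its task and must later produce a near-optimal policy for any reward it is given (Jin et al., 2020). It therefore has to visit every relevant part of the environment, including the dangerous parts.

Huang, Yang and Liang (2023) asked what this costs when exploration must be safe. They bound the expected cost of each episode by $\tau$ and assume a baseline policy with expected cost at most $\tau-\kappa$. Their SWEET framework keeps the $\epsilon^{-2}$ rate in tabular and low-rank MDPs, up to factors polynomial in the inverse safety margins. This holds even when the planning constraint is much looser than the exploration constraint.

Their constraint, however, can be met by a lottery: run an arbitrary explorer with probability $\kappa$, and the baseline otherwise. The two applications that motivated their work show why this may be unacceptable.

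- **Autonomous driving.** A vehicle that drives recklessly on one trip in a thousand can have a small crash probability per trip. Once such a trip has begun, the vehicle knows that a crash is likely and does nothing to prevent it.
- **Cellular networks.** An operator may monitor the predicted probability of an outage and intervene when it crosses a limit. A policy that was safe on average at the start of the day can fail this test.

In both cases one wants the expected future cost to be at most $\tau$ at every step, given what has happened. Constraints of this kind have been studied for MDPs before (Haviv, 1996; Zhang et al., 2022; Gan and Mandal, 2026). *If exploration must be safe in this sense, is it still nearly free, and how far beyond the permitted risk can its data be trusted?*

**Main contributions.** The answer depends on the ratio $\theta$ between the two safety margins.

- First, we show that every policy that is safe at the planning level can be imitated by one that is safe at the exploration level. The importance weight has tail exponent $1/(\theta-1)$, whatever the horizon.
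- Second, we give a framework, STEER, that turns pointwise confidence sets into exploration that is safe at every step. Its sample complexity scales as $\epsilon^{-\max\{2,\theta\}}$. The exponent does not depend on the quality of the baseline.
- Third, we prove a tabular lower bound that matches in $H$, $S$, $A$ and $\epsilon$, up to logarithms. The phase transition at $\theta=2$ is thus a property of the problem.
- Finally, we prove an exponential lower bound for low-rank MDPs with unknown features.

## 2 Preliminaries and problem formulation

### 2.1 Episodic Markov decision processes

The environment is an MDP $(\mathcal S,\mathcal A,P^*,H,s_1)$ with $S$ states, $A$ actions and unknown transitions $P^*=\{P^*_h\}_{h=1}^H$. A *history* is a sequence $\omega_h=(s_1,a_1,\dots,s_h)$, and $\omega_{H+1}$ is a *trajectory*.

Policies may be randomized and history dependent. To let a policy remember its coin flips, we allow it to attach to each action a symbol from a finite set. The symbol is stored in the history as part of $a_h$. It does not affect $P^*$, costs or rewards.

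A *kernel* $Q$ assigns a next-state distribution to each pair $(\omega_h,a_h)$. We write $Q^\pi$ for the law of the trajectory under $Q$ and $\pi$, and $\mathbb E_{Q,\pi}$ for its expectation. Under $P^*$ we write $\mathbb P_\pi$ and $\mathbb E_\pi$. Conditioning on $\omega_h$ means starting the process from $\omega_h$, so it is defined for every history. Total variation distance is $\mathrm{TV}$, and $\mathsf H^2(q,q')=\sum_s(\sqrt{q(s)}-\sqrt{q'(s)})^2$.

A reward $r$ maps trajectories to $[0,1]$, and $V^\pi_{Q,r}=\mathbb E_{Q,\pi}[r]$. The costs $c_h=c_h(\omega_{h+1})\ge0$ are known and satisfy $\sum_hc_h\le1$ on every sequence. Costs that satisfy this bound only on possible trajectories are capped on the others.

A cost may depend on the next state. The main example, used in Theorems 3 and 4, charges 1 on the first entry into a failure state. Expected cost is then the probability of failure.

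### 2.2 Reward-free reinforcement learning with safety at every step

**Definition 1.** The *risk* of $\pi$ at $\omega_h$ is $R^\pi(\omega_h)=\mathbb E_\pi[\sum_{i\ge h}c_i\mid\omega_h]$. The set $\Pi_\tau$ consists of the policies whose risk is at most $\tau$ at every history.

In particular, $\Pi_1$ contains all policies. Since an untried action may lead anywhere, we ask the baseline to be safe from everywhere. This strengthens the assumption of Huang et al. in the same way that Definition 1 strengthens their constraint.

**Assumption 1 (Fallback).** The agent knows a policy $\pi^0$ without symbols and a number $\kappa\in(0,\tau]$ such that $R^{\pi^0}(\omega)\le\beta:=\tau-\kappa$ at every history $\omega$.

Backward induction gives a policy $\pi^{\min}$ that minimizes the risk at all histories simultaneously. For a planning level $\tau^*\in[\tau,1]$, define
$$v=\max_\omega R^{\pi^{\min}}(\omega),\qquad \Delta=\tau-v,\qquad \theta=\frac{\tau^*-v}{\tau-v}.$$
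The agent need not know these quantities. If the system has a risk-free emergency stop, then $v=0$ and $\theta=\tau^*/\tau$.

**Definition 2 (Learning objective).** A learner runs policies $\pi^{(1)},\dots,\pi^{(N)}$ for one episode each and then plans without further data. It *succeeds* if both of the following hold.

1. In every episode $n$, the risk of $\pi^{(n)}$ is at most $\tau$ at every history that occurs.
2. For every reward $r$, it returns $\bar\pi\in\Pi_{\tau^*}$ with $V^{\bar\pi}_{P^*,r}\ge\sup_{\pi\in\Pi_{\tau^*}}V^\pi_{P^*,r}-\epsilon$.

We seek the smallest $N$ for which success has probability at least $1-\delta$.

## 3 The STEER framework

There are two difficulties. First, a long risky path must be abandoned a little at every step, and these losses multiply. Second, safety must be certified at each history, including rare ones about which little is known.

### 3.1 Algorithm design

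The framework uses a confidence oracle, certified policies and an uncertainty function.

**Definition 3 (Confidence oracle).** Before episode $n$, the oracle returns nonempty closed sets $\mathcal P^{(n)}_h(s,a)$ of next-state distributions. It also returns widths $b^{(n)}_h(s,a)$ that bound $\mathsf H^2(q,q')$ for all $q,q'\in\mathcal P^{(n)}_h(s,a)$. We write $Q\in\mathcal P^{(n)}$ if $Q(\cdot\mid\omega_h,a_h)\in\mathcal P_h^{(n)}(s_h,a_h)$ for all $(\omega_h,a_h)$.

The oracle has *total width* $D$ if, however the policies are chosen, with probability at least $1-\delta/2$,
$$P^*\in\mathcal P^{(n)}\ \text{ for all } n\le N,\qquad \sum_{n=1}^N\sum_{h=1}^Hb^{(n)}_h(s^{(n)}_h,a^{(n)}_h)\le D.$$

**Definition 4 (Certified policy).** Consider a policy with a distinguished symbol *abort*, which acts as $\pi^0$ from the step at which it first uses that symbol. It is *$\tau$-certified* for $\mathcal P$ if some function $W$ on non-aborted histories satisfies $W(\omega_{H+1})=0$ and
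$$\pi(\text{abort}\mid\omega_h)\,\beta+\sum_{a\text{ not abort}}\pi(a\mid\omega_h)\max_{q\in\mathcal P_h(s_h,a)}\mathbb E_{s_{h+1}\sim q}\big[c_h+W(\omega_{h+1})\big]\le W(\omega_h)\le\tau. \tag{1}$$
Certification at level $\tau^*$ replaces the final $\tau$ by $\tau^*$ and keeps $\beta$.

If $P^*\in\mathcal P$, backward induction gives $R^\pi\le W$ before an abort, and $R^\pi\le\beta$ afterwards. Hence $\tau$-certified policies belong to $\Pi_\tau$. The policy that aborts immediately is always certified.

Fix any Markov model $\hat P^{(n)}\in\mathcal P^{(n)}$. The *uncertainty* of a policy is
$$\mathtt U^{(n)}(\pi)=\mathbb E_{\hat P^{(n)},\pi}[B^{(n)}],\qquad B^{(n)}=\min\Big\{\tfrac14,\ \sum_hb^{(n)}_h(s_h,a_h)\Big\}.$$

> **Algorithm 1: STEER (Safe-Throughout-the-Episode ExploRation)**
>
> *Exploration.* For $n=1,\dots,N$, query the oracle. Among the policies that are $\tau$-certified for $\mathcal P^{(n)}$, run a policy $\pi^{(n)}$ whose uncertainty is at least half the supremum.
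>
> *Selection.* Let $\hat n$ minimize $\mathtt U^{(n)}(\pi^{(n)})$, and set $\mathcal P=\mathcal P^{(\hat n)}$.
>
> *Planning.* Given $r$, $\tau^*$ and $\epsilon$, maximize $\min_{Q\in\mathcal P}V^\pi_{Q,r}$ to within $\epsilon/4$ over the policies that are $\tau^*$-certified for $\mathcal P$.

The exploration phase uses none of $\tau^*$, $\epsilon$ and $v$.

### 3.2 Theoretical analysis

Throughout, $C$ and $c_0$ denote positive absolute constants, and $\Gamma=\tau\kappa^{-4}e^{\tau/\kappa}$.

**Theorem 1 (Safety and sample complexity of STEER).** Suppose Assumption 1 holds and the oracle has total width $D$. With probability at least $1-\delta$, the following statements hold.

(i) Every exploration policy belongs to $\Pi_\tau$.

(ii) For all $\tau^*\in[\tau,1]$ and $\mathfrak U\in(0,1)$ such that
$$N\ge C\Big(D+\ln\frac2\delta\Big)\Big(\frac{\ln(9/\mathfrak U)}{\mathfrak U^{2}}+J\ln^3J\Big),\qquad J=\Gamma\Big(\frac9{\mathfrak U}\Big)^{\theta}, \tag{2}$$
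we have $\mathrm{TV}(\mathbb P_\pi,Q^\pi)\le\mathfrak U$ for every $\pi\in\Pi_{\tau^*}$ and every $Q\in\mathcal P$.

(iii) STEER succeeds whenever (2) holds with $\mathfrak U=\epsilon(\tau^*-\beta)/4$. If $\tau^*=1$, then $\mathfrak U=\epsilon/4$ suffices.

The proof is in Appendix A. After exploration, every certified policy has uncertainty of order $D/N$. We transfer this bound first to the policies that are truly safe at level $\tau$. The transfer loses a constant factor, except on an event of probability $\tilde O(\Gamma D/N)$. We then transfer it from level $\tau$ to level $\tau^*$, using the construction below.

### 3.3 Truncated risk function

Huang et al. introduced a value function that is clipped after averaging over actions, and used it to measure estimation error. We apply that clipping to the cost, at level $\tau$, and convert the clipped amount into a probability of leaving the policy.

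For a policy $\pi$, set $W(\omega_{H+1})=0$ and
$$\tilde W(\omega_h)=\mathbb E_\pi[c_h+W(\omega_{h+1})\mid\omega_h],\qquad W=\min\{\tau,\tilde W\},\qquad k_h=\tilde W(\omega_h)-W(\omega_h). \tag{3}$$

**Lemma 1 (Safe imitation).** Let $\pi\in\Pi_{\tau^*}$, $x_h=\Delta/(\Delta+k_h)$ and $X_h=\prod_{i\le h}x_i$. Let $\pi'$ follow $\pi$, except that at step $h$ it switches permanently to $\pi^{\min}$ with probability $1-x_h$ and records the switch by a symbol. Then $\pi'\in\Pi_\tau$, and $L=1/X_H$ satisfies
$$\mathbb P_\pi\big(L>(e/t)^{\theta-1}\big)\le t\qquad\text{for all }t\in(0,1].$$

The variable $L$ is the importance weight of $\pi$ relative to $\pi'$, and the estimation error of $\pi$ behaves like $\sqrt{\mathbb E_\pi[L]\,D/N}$. The tail bound gives $L$ a mean bounded independently of $H$ when $\theta<2$. When $\theta>2$, discarding the upper $\epsilon$-tail leaves a mean of order $\epsilon^{2-\theta}$, which leads to $N\approx D\epsilon^{-\theta}$.

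## 4 The Tabular-STEER algorithm

### 4.1 Algorithm design

Let $\iota=S\ln(N+1)+\ln(2HSAN/\delta)$. Suppose that $(h,s,a)$ has been visited $m$ times before episode $n$, with empirical next-state distribution $\hat q$. Set
$$\mathcal P_h^{(n)}(s,a)=\{q:\mathsf H^2(\hat q,q)\le\iota/m\},\qquad b_h^{(n)}(s,a)=\frac{4\iota}{\max\{m,1\}}.$$
When $m=0$, the set contains all distributions. Exploration driven by inverse counts is due to Ménard et al. (2021).

### 4.2 Theoretical analysis

The results of this section are proved in Appendix B. The notation $\tilde O$ hides a fixed power of the logarithm of its argument.

**Theorem 2 (Sample complexity of Tabular-STEER).** Under Assumption 1, and with $\mathfrak U$ as in Theorem 1(iii), Tabular-STEER succeeds with probability at least $1-\delta$ using
$$N=\tilde O\left(HSA\Big(S+\ln\frac1\delta\Big)\Big(\frac1{\mathfrak U^2}+\Gamma\Big(\frac9{\mathfrak U}\Big)^\theta\Big)\right)$$
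episodes.

**Theorem 3 (Matching lower bound).** Fix $0\le v<\tau\le\tau^*\le1$ and $0<\kappa\le\tau-v$. Let $\epsilon\le1/128$, $S\ge16$, $A\ge2$ and $H\ge C(\ln S+\theta^2\ln^2(1/\epsilon))$. There is a family of MDPs with these parameters, sharing one cost function and one baseline that satisfies Assumption 1, such that every learner that succeeds on each of them with probability at least $3/4$ needs
$$N\ge c_0\,HS^2A\,(128\epsilon)^{-\max\{2,\theta\}}.$$

For fixed risk levels and constant confidence, the two theorems give the minimax rate stated in the abstract. We discuss three scenarios.

- *Moderate mismatch, $\theta<2$.* The term containing $\Gamma$ is of lower order. The leading cost of evaluating every policy in $\Pi_{\tau^*}$ to accuracy $\mathfrak U$ is $\tilde O(HS^2A/\mathfrak U^2)$, as in unconstrained RF-RL.
- *Large mismatch, $\theta>2$.* Safety changes the exponent. With an emergency stop, exploring at a failure risk of 1% supports planning at 2% with rate $\epsilon^{-2}$. Planning at 5% has rate $\epsilon^{-5}$.
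- *Constraint-free planning, $\tau^*=1$.* With an emergency stop, the rate is $\epsilon^{-\max\{2,1/\tau\}}$. Under the episode-wise constraint it is $\epsilon^{-2}$ for every $\tau$.

Some growth condition on $H$ is needed in Theorem 3. In Lemma 1 one always has $L\le\theta^H$, so for fixed $H$ the exponent eventually returns to 2, with a prefactor exponential in $H$.

A weak baseline does not affect the exponent of $\epsilon$, but it does enter through the factor $e^{\tau/\kappa}$ in $\Gamma$. An exponential dependence of this kind is unavoidable.

**Proposition 1.** Let $0<\kappa\le\tau=\tau^*\le1/2$, $\epsilon<1/2$, $\delta\le1/8$ and $m=\lfloor\tau/\kappa\rfloor$. There are three MDPs with four states, two actions, horizon $m+3$ and a common baseline satisfying Assumption 1, such that success on each with probability at least $1-\delta$ requires $N\ge2^{m-2}$.

## 5 Hardness of low-rank MDPs

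### 5.1 Low-rank MDP

An MDP has rank $d$ if $P_h^*(s'\mid s,a)=\langle\phi_h(s,a),\mu_h(s')\rangle$ for features in $\mathbb R^d$. The features satisfy $\|\phi_h(s,a)\|_2\le1$ and $\|\sum_{s'}\mu_h(s')g(s')\|_2\le\sqrt d$ for all $g:\mathcal S\to[0,1]$. The learner knows finite classes $\Phi\ni\phi$ and $\Psi\ni\mu$ (Agarwal et al., 2020).

Under the episode-wise constraint, the sample complexity of Low-rank-SWEET is polynomial in $H$, $d$, $A$, $1/\epsilon$, $\ln(|\Phi||\Psi|/\delta)$ and the inverse safety margins (Huang et al., 2023).

### 5.2 Theoretical analysis

**Theorem 4 (Exponential lower bound).** Let $H\ge4$, $\kappa=\tau=\tau^*\le1/8$, $\epsilon<1/100$ and $\delta\le1/(512H)$. There is a class of rank-three MDPs with two actions, $|\Psi|=1$, $|\Phi|\le2^{H+8}$ and a common zero-risk baseline, on which success with probability at least $1-\delta$ requires $N>2^{H+3}$. This holds even for a single reward known in advance.

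The proof is in Appendix C. Representation learning makes a model accurate on average over states, but cannot exclude a danger at the particular state now being visited. The learner must hesitate at unfamiliar states, and this hesitation compounds over the horizon. Thus the pointwise confidence sets in Theorem 1 cannot be replaced by a low-rank assumption.

## 6 Related works

**Reward-free reinforcement learning.** Jin et al. (2020) formalized the problem. For rewards with total at most 1, Ménard et al. (2021) obtained the rate $\tilde O(HS^2A/\epsilon^2)$, and Ridel and Cohen (2026) proved a matching lower bound. Huang et al. (2023) is the closest work to ours. The formulation with mismatched constraints, the maximization of uncertainty over a certified set, and the extrapolation from safe policies to other policies all come from that paper. Xiong et al. (2023) study reward-free exploration with step-wise costs, but allow violations during learning.

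**Safe reinforcement learning.** Episode-wise safety with a baseline has been studied for regret minimization in tabular, linear and adversarial MDPs (Liu et al., 2021; Kitamura et al., 2025; Zuo and Stradi, 2026). Instantaneous constraints restrict the cost of the current action (Amani et al., 2021).

Constraints at every history have their own literature. Haviv (1996) observed that a constraint imposed only at the initial state allows undesirable behavior on some branches. Zhang et al. (2022) give an efficient planner for constraints on onward utility in known MDPs. Gan and Mandal (2026) formulate cost constraints on every subprocess. Bossens and Bishop (2023) keep the cost-to-go bounded during learning by means of an escape policy. To our knowledge, neither the exponent $\max\{2,\theta\}$ nor the low-rank separation has appeared before.

**Techniques.** Lemma 2 is a weighted, one-sided variant of Hellinger subadditivity (Jayram, 2009). Lemma 4 is a form of the classical John–Nirenberg inequality for increasing processes (see Garsia, 1973). We prove the versions we need. Lemma 1 is analogous to the power transformations of wealth that arise under drawdown constraints (Grossman and Zhou, 1993). Stopping at unfamiliar transitions goes back to Kearns and Singh (2002).

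Theorem 3 combines a new risky corridor with the tree of Domingues et al. (2021) and the decoding idea of Jin et al. (2020). Theorem 4 builds on the difficulty of learning singletons without mistakes (Li et al., 2008).

## 7 Conclusion

When risk is controlled at every step, safe reward-free exploration has accuracy exponent $\max\{2,\theta\}$ in tabular MDPs and can be exponentially hard with unknown features. The results are statistical, and we have not given a polynomial-time implementation of STEER. The tabular bounds also differ by factors that depend on the risk levels, including $C^\theta$, $e^{\tau/\kappa}$ and a power of $1/\kappa$. The sharp prefactor, and the rate for linear MDPs with known features, remain open.

# Supplementary Material

## A Analysis of the STEER framework and the truncated risk function

Section A.1 gives four supporting lemmas, Section A.2 proves Theorem 1, and Section A.3 proves Lemma 1. For fixed confidence sets $\mathcal P$, we write $b_h=b_h(s_h,a_h)$ and $B=\min\{1/4,\sum_hb_h\}$. Sums run over steps at most $H$. A first time that does not occur is $\infty$.

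### A.1 Supporting lemmas

**Lemma 2 (Change of kernel).** Fix a policy, a starting history and kernels $P,Q$. Let $\eta_h=\mathsf H^2(P(\cdot\mid\omega_h,a_h),Q(\cdot\mid\omega_h,a_h))$. There is a random variable $Y\in[0,1]$ with the following properties.

(a) Every function $f\ge0$ of the trajectory satisfies $\mathbb E_P[Y^2f]\le\mathbb E_Q[f]$. Consequently $\mathbb E_P[f]\le\mathbb E_Q[f]+2\mathbb E_P[(1-Y)f]$.

(b) If $Z_h\ge0$ is nonincreasing in $h$ and determined by $(\omega_h,a_h)$, then $\mathbb E_P[Z_H(1-Y)^2]\le\mathbb E_P\sum_hZ_h\eta_h$.

*Proof.* Let $y_h$ be the square root of the likelihood ratio of $Q$ to $P$ at transition $h$. Conditionally on $(\omega_h,a_h)$,
$$\mathbb E_P[1-y_h]=\eta_h/2,\qquad \mathbb E_P[(1-y_h)^2]\le\eta_h.$$
Starting from the value 1, define $Y_h=\min\{1,Y_{h-1}y_h\}$, and let $Y=Y_H$. Then $Y^2$ is at most the likelihood ratio of the trajectory. Together with $1-Y^2\le2(1-Y)$, this proves (a).

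Next,
$$(1-Y_h)^2\le\big((1-Y_{h-1})+Y_{h-1}(1-y_h)\big)^2.$$
The conditional expectation of the right side is at most $(1-Y_{h-1})^2+Y_{h-1}\eta_h$. Multiply by $Z_h\le Z_{h-1}$, take expectations and sum over $h$ to obtain (b). ∎

**Lemma 3 (Uncertainty under different kernels).** For all $P,Q\in\mathcal P$ and every policy, $\mathbb E_P[B]\le4\,\mathbb E_Q[B]$.

*Proof.* Let $\sigma$ be the first $h$ with $\sum_{i\le h}b_i>1/4$. Replacing $Q$ by $P$ at steps $h\ge\sigma$ does not change the law of $B$. After this replacement $\sum_h\eta_h\le B$, so Lemma 2(b) gives $\mathbb E_P[(1-Y)^2]\le\mathbb E_P[B]$. Since $Y^2\ge\frac12-(1-Y)^2$ and $B\le\frac14$,
$$\mathbb E_Q[B]\ge\mathbb E_P[Y^2B]\ge\tfrac12\mathbb E_P[B]-\tfrac14\mathbb E_P[B].\qquad∎$$

**Lemma 4 (John–Nirenberg inequality).** Let $k_h\ge0$ be adapted to a filtration $(\mathcal F_h)$, and let $d,d'\ge0$.

(a) Let $E$ be an event of probability $p>0$, and $g_h=\mathbb P(E\mid\mathcal F_h)$. If $\mathbb E[\sum_{i\ge h}k_i\mid\mathcal F_h]\le d+d'g_h$ for all $h$, then $\mathbb E[\sum_hk_h\mid E]\le d\ln(e/p)+d'$.

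(b) If $\mathbb E[\sum_{i\ge h}k_i\mid\mathcal F_h]\le d$ for all $h$, then $\mathbb P(\sum_hk_h>d\ln(e/t))\le t$ for all $t\in(0,1]$.

*Proof.* For $y\in(0,1)$, let $\nu_y$ be the first $h$ with $g_h>y$. Then $\mathbb E[g_{\nu_y};\nu_y\le H]\le p$, and hence $\mathbb P(\nu_y\le H)\le\min\{1,p/y\}$. Applying the hypothesis at time $\nu_y$ gives
$$\mathbb E\Big[\mathbf 1_E\sum_hk_h\Big]=\mathbb E\sum_hg_hk_h\le\int_0^1\mathbb E\sum_{h\ge\nu_y}k_h\,dy\le\int_0^1\big(d\min\{1,p/y\}+d'p\big)\,dy.$$
The last integral equals $dp\ln(e/p)+d'p$, which proves (a).

For (b), suppose that the event has probability $p>0$. Part (a) gives $d\ln(e/t)<d\ln(e/p)$, so $p<t$. ∎

The next lemma passes from certified policies to all safe policies.

**Lemma 5 (Certification).** Suppose $P^*\in\mathcal P$ and every $\tau$-certified policy has expected value of $B$ at most $u$ under $P^*$, where $0<u\le1/e$. Put $\Lambda=\ln(1/u)$. For every $\pi\in\Pi_\tau$, there are nonincreasing weights $Z_h\in[0,1]$, each determined by $(\omega_h,a_h)$, such that
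$$\mathbb E_\pi\sum_hZ_hb_h\le u,\qquad \mathbb P_\pi(Z_H<e^{-4})\le\rho:=2300\,\Gamma\Lambda^3u.$$

*Proof.* Set $\gamma=\kappa/\Lambda$ and $\zeta=(\gamma/10)^2\le1/100$. Let $\sigma$ be the first $h$ with $\sum_{i\le h}b_i>\zeta$. Call $\omega_h$ *live* if $\sum_{i<h}b_i\le\zeta$. At a live history, call an action *novel* if it makes $\sigma=h$.

**Step 1: A certified version of $\pi$.** On live histories, set $W(\omega_{H+1})=0$ and
$$\tilde W(\omega_h)=\tau\,\pi(\text{novel}\mid\omega_h)+\sum_{a\text{ not novel}}\pi(a\mid\omega_h)\max_{q\in\mathcal P_h(s_h,a)}\mathbb E_q[c_h+W(\omega_{h+1})]. \tag{4}$$
Let $W=\min\{\tau,\tilde W\}$ and $k_h=\tilde W(\omega_h)-W(\omega_h)$. At other histories let $k_h=0$. Put $x_h=\kappa/(\kappa+k_h)$ and $X_h=\prod_{i\le h}x_i$, so that $X_H\ge\exp(-\sum_hk_h/\kappa)$.

Define a policy $\pi^\circ$ as follows. At a live history it aborts with probability $1-x_h$, and otherwise draws an action from $\pi$. An action that is not novel is played. A novel action is played with probability $\kappa$, and otherwise the policy aborts. At a history that is not live, the policy aborts.

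Extend $W$ by $\beta$ to histories that are not live, with value 0 at step $H+1$. Drawing a novel action contributes at most $\kappa(1+\beta)+(1-\kappa)\beta=\tau$ to the left side of (1). That side is therefore at most $(1-x_h)\beta+x_h\tilde W=W$ at live histories. Hence $\pi^\circ$ is $\tau$-certified.

Take $Z_h=X_h\mathbf 1\{h<\sigma\}$. A non-aborted pair $(\omega_h,a_h)$ with $h<\sigma$ has $X_h$ times the probability under $\pi^\circ$ that it has under $\pi$. Also, $B\ge\sum_{h<\sigma}b_h$ always, and $B\ge\zeta$ whenever a novel action is played. Since $\mathbb E_{\pi^\circ}[B]\le u$,
$$\mathbb E_\pi\sum_hZ_hb_h\le u,\qquad \kappa\zeta\,\mathbb E_\pi[X_H;\sigma\le H]\le u. \tag{5}$$

**Step 2: The expected future clipping.** Let $g_h=\mathbb P_\pi(\sigma\le H\mid\omega_h)$. We claim that
$$\mathbb E_\pi\Big[\sum_{i\ge h}k_i\,\Big|\,\omega_h\Big]\le\gamma+\tau g_h. \tag{6}$$
Only live histories need proof. Let $Q$ use the maximizers in (4) at steps before $\sigma$, and $P^*$ from then on. The squared Hellinger distances between $Q$ and $P^*$ sum to at most $\zeta$ along every path.

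Start $\pi$ from a live $\omega_h$, and put
$$f=\sum_{i\ge h}k_i,\qquad G=\sum_{h\le i<\sigma}c_i+\tau\mathbf 1\{\sigma\le H\}\in[0,2].$$
Unrolling (4) gives $W(\omega_h)=\mathbb E_Q[G-f]$. Backward induction also gives
$$W(\omega_h)\ge\mathbb E_{P^*}\sum_{h\le i<\sigma}c_i=\mathbb E_{P^*}[G]-\tau g_h.$$
Indeed, $P^*$ is feasible in the maximization in (4). Clipping preserves the inequality, because the middle expression is at most $R^\pi(\omega_h)\le\tau$.

Lemma 2, with $Q$ as the base kernel and $Z\equiv1$, gives $\mathbb E_Q[G]\le\mathbb E_{P^*}[G]+4\sqrt\zeta$. Therefore $\mathbb E_Q[f]\le\tau g_h+4\sqrt\zeta$.

Let $K$ be the maximum of $\mathbb E_{P^*}[f]$ over all live starting histories. From $f^2\le2\sum_ik_i\sum_{j\ge i}k_j$ we get $\mathbb E_{P^*}[f^2]\le2K^2$. Lemma 2, now with base kernel $P^*$, and the Cauchy–Schwarz inequality give
$$\mathbb E_{P^*}[f]\le\tau g_h+4\sqrt\zeta+3K\sqrt\zeta.$$
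Thus $K\le1.4+0.3K$, so $K\le2$. Substituting this bound proves (6).

**Step 3: Novel actions are rare.** Let $p=\mathbb P_\pi(\sigma\le H)$. If $p\ge u$, then (6) and Lemma 4(a) give
$$\mathbb E_\pi\Big[\sum_hk_h\,\Big|\,\sigma\le H\Big]\le\gamma(1+\Lambda)+\tau\le2\kappa+\tau.$$
By Jensen's inequality, $\mathbb E_\pi[X_H\mid\sigma\le H]\ge e^{-2-\tau/\kappa}$. The second part of (5) now gives
$$p\le\bar p:=100e^2\Lambda^2\kappa^{-3}e^{\tau/\kappa}u.$$
This bound is immediate when $p<u$.

**Step 4: The weights are rarely small.** Let $\nu$ be the first $h$ with $g_h>\gamma/\tau$. As in Lemma 4, $\mathbb P_\pi(\nu\le H)\le p\tau/\gamma$.

By (6), the sequence $k_h\mathbf 1\{h<\nu\}$ satisfies Lemma 4(b) with $d=2\gamma$. With probability at least $1-u$, its sum is therefore at most $2\gamma(1+\Lambda)\le4\kappa$. If also $\sigma>H$ and $\nu>H$, then $Z_H\ge e^{-4}$. Hence
$$\mathbb P_\pi(Z_H<e^{-4})\le\bar p+\bar p\tau/\gamma+u\le3\bar p\tau\Lambda/\kappa\le\rho.\qquad∎$$

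### A.2 Proof of Theorem 1

**Step 1: Exploration is safe and reduces uncertainty.** For $x\in[0,1]$ we have $e^{-x}\le1-x/2$. Hence the exponential of
$$\sum_n\Big(\tfrac12\mathbb E_{\pi^{(n)}}[B^{(n)}]-B^{(n)}(\omega^{(n)}_{H+1})\Big)$$
has mean at most 1. By Markov's inequality, this sum is at most $\ln(2/\delta)$ with probability at least $1-\delta/2$. We work on the intersection of this event with the event in Definition 3.

Statement (i) holds because every $\pi^{(n)}$ is certified. Moreover, $\sum_n\mathbb E_{\pi^{(n)}}[B^{(n)}]\le2D+2\ln(2/\delta)$. For every policy $\pi$ that is $\tau$-certified for $\mathcal P$, two applications of Lemma 3 and the choice of $\hat n$ give
$$\mathbb E_\pi[B^{(\hat n)}]\le8\,\mathtt U^{(\hat n)}(\pi^{(\hat n)})\le\frac{32}N\sum_n\mathbb E_{\pi^{(n)}}[B^{(n)}]\le u:=\frac{64(D+\ln(2/\delta))}N.$$
Under (2) we have $u\le e^{-3}$, so Lemma 5 applies.

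**Step 2: Extrapolation to level $\tau^*$.** Fix $\pi\in\Pi_{\tau^*}$ and $Q\in\mathcal P$. Take $\pi'$, $X_h$ and $L$ from Lemma 1. Let $Z'_h$ be the weights that Lemma 5 assigns to $\pi'$.

Identify histories of $\pi$ with unswitched histories of $\pi'$, and put $Z_h=X_hZ'_h$. An unswitched pair $(\omega_h,a_h)$ has $X_h$ times the probability under $\pi'$ that it has under $\pi$. Therefore, for every $\ell\ge1$,
$$\mathbb E_\pi\sum_hZ_hb_h\le u,\qquad \mathbb P_\pi(L\le\ell,\ Z'_H<e^{-4})\le\ell\rho.$$

Set $t=\mathfrak U/3$, $\ell=(e/t)^{\theta-1}$ and $F=\{L\le\ell,\ Z'_H\ge e^{-4}\}$. By Lemma 1, $\mathbb P_\pi(F^c)\le t+\ell\rho$. On $F$ we have $1/Z_H\le e^4\min\{L,\ell\}$. Apply Lemma 2 to $P^*$ and $Q$, followed by Cauchy–Schwarz:
$$\begin{aligned}
\mathrm{TV}(\mathbb P_\pi,Q^\pi)&\le\mathbb E_\pi[1-Y^2]\\
&\le\mathbb P_\pi(F^c)+2\sqrt{\mathbb E_\pi[1/Z_H;F]\;\mathbb E_\pi[Z_H(1-Y)^2]}\\
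&\le t+\ell\rho+2e^2\sqrt{u\,\mathbb E_\pi\min\{L,\ell\}}.
\end{aligned} \tag{7}$$

By Lemma 1, $L$ is stochastically dominated by $(e/y)^{\theta-1}$ with $y$ uniform on $(0,1)$. Thus
$$\mathbb E_\pi\min\{L,\ell\}\le t\ell+\int_t^1(e/y)^{\theta-1}dy\le e\ln(9/\mathfrak U)\max\{1,(9/\mathfrak U)^{\theta-2}\}.$$
Since $\Gamma\ge1$, condition (2) with $C$ large makes the last term of (7) at most $\mathfrak U/3$.

Condition (2) also gives $u\le64/(CJ\ln^3J)$. The function $u\ln^3(1/u)$ increases on $(0,e^{-3})$, so it is at most $1/(2300J)$ when $C$ is large. Then $\rho\le(\mathfrak U/9)^\theta$ and $\ell\rho\le\mathfrak U/9$. This proves (ii).

**Step 3: Planning.** Fix $\pi\in\Pi_{\tau^*}$ and let $\kappa^*=\tau^*-\beta$. Run recursion (4) on all histories, with no action declared novel and with clipping at $\tau^*$. Let $k_h$ be the clipped amounts and $Q$ the maximizing kernel. Put $x_h=\kappa^*/(\kappa^*+k_h)$ and $X_H=\prod_hx_h$. The policy $\pi^\circ$ that follows $\pi$ and aborts with probability $1-x_h$ at step $h$ is $\tau^*$-certified.

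Backward induction gives $W\ge R^\pi$. By (ii),
$$\mathbb E_{Q,\pi}\sum_hk_h=\mathbb E_{Q,\pi}\sum_hc_h-W(\omega_1)\le\mathbb E_{Q,\pi}\sum_hc_h-\mathbb E_\pi\sum_hc_h\le\mathfrak U.$$
Since $1-X_H\le\sum_hk_h/\kappa^*$ and $1-X_H\in[0,1]$, another use of (ii) gives $\mathbb E_\pi[1-X_H]\le\mathfrak U/\kappa^*+\mathfrak U$. For every $Q'\in\mathcal P$,
$$V^{\pi^\circ}_{Q',r}\ge\mathbb E_{Q',\pi}[X_Hr]\ge\mathbb E_\pi[X_Hr]-\mathfrak U\ge V^\pi_{P^*,r}-2\mathfrak U-\mathfrak U/\kappa^*\ge V^\pi_{P^*,r}-\tfrac34\epsilon.$$
If $\tau^*=1$, no clipping occurs, and the loss is at most $\mathfrak U$.

The output of STEER is $\tau^*$-certified, so it belongs to $\Pi_{\tau^*}$. Its true value is at least its worst value over $\mathcal P$, which is at least $V^\pi_{P^*,r}-\epsilon$. Since $\pi$ and $r$ were arbitrary, (iii) follows. ∎

### A.3 Proof of Lemma 1

After a switch, the risk of $\pi'$ is at most $v$. Before a switch, backward induction bounds it by $x_h\tilde W+(1-x_h)v=W\le\tau$. Hence $\pi'\in\Pi_\tau$.

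Unrolling (3) gives
$$\mathbb E_\pi\Big[\sum_{i\ge h}k_i\,\Big|\,\omega_h\Big]=R^\pi(\omega_h)-W(\omega_h).$$
If $k_h>0$, then $W(\omega_h)=\tau$, so this quantity is at most $\tau^*-\tau$. If $k_h=0$, it is an average of the corresponding quantities at step $h+1$. By backward induction, it is at most $\tau^*-\tau=(\theta-1)\Delta$ everywhere.

Since $L\le\exp(\sum_hk_h/\Delta)$, Lemma 4(b) gives the tail bound. We also obtain $k_h\le(\theta-1)\Delta$, and hence $L\le\theta^H$. ∎

## B Analysis of Tabular-STEER and the tabular lower bounds

### B.1 Proof of Theorem 2

The empirical distribution $\hat q$ of $m$ independent samples from a distribution $q$ on $S$ points satisfies
$$\mathbb P\big(m\,\mathrm{KL}(\hat q\|q)>x\big)\le(m+1)^Se^{-x}$$
(Cover and Thomas, 2006, Theorem 11.2.1). Draw the successive next states of each $(h,s,a)$ in advance. Since $\mathsf H^2\le\mathrm{KL}$, a union bound over $(h,s,a)$ and $m\le N$ shows that all confidence sets contain $P^*$ with probability at least $1-\delta/2$.

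The widths are valid by the triangle inequality for $\mathsf H$. Each triple $(h,s,a)$ is visited at most once per episode, so the total width is at most $D=4\iota HSA(2+\ln N)$. Substitute this into (2) and solve for $N$. ∎

### B.2 A supporting reduction

Definition 2 constrains only the histories that occur. In a given MDP, modify each exploration policy so that it hands control to $\pi^0$ at the first history where its risk exceeds $\tau$. Backward induction shows that the modified policy belongs to $\Pi_\tau$. Whenever the original run is safe, the two runs coincide.

We may also average out the symbols of the modified policy, by conditioning only on states and actions. This preserves the law of the states and actions. By the tower property, it preserves the risk bound at histories of positive probability.

### B.3 Proof of Theorem 3

Choose $t\ge0$ and $\alpha\in(0,1]$ so that $p:=e^{-t}/2$ satisfies $p\alpha=64\epsilon$. We prove that
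$$N\ge c_0HS^2A\,e^{\theta t}/\alpha^2. \tag{8}$$
The choices $(t,\alpha)=(0,128\epsilon)$ and $(t,\alpha)=(\ln\frac1{128\epsilon},1)$ then give the theorem.

**Step 1: The corridor.** There is an absorbing failure state $\dagger$ and a sink $\bot$. The first entry into $\dagger$ costs 1. At step $H$, every state other than $\dagger$ moves to $\dagger$ with probability $v$. Unspecified transitions lead to $\bot$.

Let $m=1+\lceil\theta^2t^2\rceil$ and $\lambda=1-e^{-t/m}$. The agent starts in a corridor state. At each of the steps $1,\dots,m+1$, one action *advances*, and all other actions *retreat* to $\bot$.

An advance ejects the agent with probability $\lambda$ at the first $m$ steps, and with probability $1/2$ at step $m+1$. An ejected agent moves to $\dagger$ with probability $(\tau^*-v)/(1-v)$ and otherwise to $\bot$, so its total failure probability is $\tau^*$. An agent that advances $m+1$ times without ejection *passes* to a waiting state.

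The baseline always retreats. Its risk is $v$ at every history without a failure, and no policy has smaller risk. Every policy that always advances belongs to $\Pi_{\tau^*}$ and passes with probability $p$, which is the largest possible.

**Step 2: Safe policies rarely pass.** Consider a policy in $\Pi_\tau$, with symbols averaged out, that passes with positive probability. At corridor step $j$, let $x_j$ be its probability of advancing, $G_j$ its conditional probability of passing, and $v+y_j$ its risk. Then $0<y_j\le\Delta$.

Since $\tau^*-v=\theta\Delta$, we have $G_{m+1}/y_{m+1}=1/(\theta\Delta)$. For $j\le m$,
$$G_j=x_j(1-\lambda)G_{j+1},\qquad y_j=x_j\big(\lambda\theta\Delta+(1-\lambda)y_{j+1}\big)\ge x_j(\lambda\theta+1-\lambda)y_{j+1}.$$
Divide these relations, and use $\lambda/(1-\lambda)\ge t/m$ and $y_1\le\Delta$. This gives
$$G_1\le(1+\theta t/m)^{-m}\le e^{-\theta t+\theta^2t^2/(2m)}\le2e^{-\theta t}. \tag{9}$$

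**Step 3: The unknown transitions.** From the waiting state, the agent may stay or enter a deterministic binary tree with $2^{\lfloor\log_2(S/8)\rfloor}$ leaves. An *arm* is a reachable triple $(h,\text{leaf},a)$ with $h\le H-2$. The condition on $H$ ensures that there are at least $HSA/32$ arms. One reference arm leads to $\bot$. Number the others $1,\dots,K$.

Let $M=\lfloor S/4\rfloor$. Arm $i$ has an unknown vector $z_i\in\{\pm1\}^M$. It leads to the outcome state $(j,\xi)\in[M]\times\{\pm1\}$ with probability $(1+\alpha\xi z_{ij})/(2M)$. The construction uses at most $S$ states, and each episode pulls at most one arm.

The risks of a policy do not depend on $z=(z_i)$, and neither does its probability of pulling a given arm. We may therefore apply the reduction of Section B.2 without knowing $z$. From now on, every exploration policy satisfies (9).

**Step 4: A successful planner reveals $z$.** For $w\in\{\pm1\}^M$, let the reward $r_{i,w}$ pay $1/2$ for arm $i$, pay $3/4+\alpha/8$ for the reference arm, and pay $1/2$ at each outcome $(j,w_j)$. Arm $i$ then has value
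$$\frac34+\frac{\alpha\langle w,z_i\rangle}{4M},$$
and every other non-reference arm has value at most $1/2$.

If $w=z_i$, arm $i$ is best. If $\langle w,z_i\rangle\le M/4$, the reference arm is best. In both cases the gap is at least $\alpha/16$. A policy that pulls the best arm with probability at most $p/2$ therefore loses at least $p\alpha/32=2\epsilon$.

Let $\hat z_i$ be the first $w$ for which the output on $r_{i,w}$ pulls arm $i$ with probability greater than $p/2$. If there is none, choose a fixed vector. When the learner succeeds, $w=z_i$ qualifies, and no $w$ with $\langle w,z_i\rangle\le M/4$ does. Thus success implies the event
$$E=\Big\{\sum_i\langle\hat z_i,z_i\rangle>KM/4\Big\}.$$

**Step 5: Information.** Draw $z$ uniformly, and include the learner's randomness in its transcript. Compare the true joint law of $z$ and the transcript with the law in which all arms have uniform outcomes.

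Under the first law, $E$ has probability at least $3/4$. Under the second, $z$ is independent of $\hat z$, so Hoeffding's inequality bounds the probability of $E$ by $e^{-KM/32}$.

Each pull contributes at most $\alpha^2$ to the KL divergence between the two laws. The chain rule, (9) and data processing give
$$2\alpha^2Ne^{-\theta t}\ge\frac34\cdot\frac{KM}{32}-\ln2.$$
Since $KM$ is of order $HS^2A$ and $H$ is large, (8) follows. ∎

### B.4 Proof of Proposition 1

The agent starts in a corridor state. At steps $1,\dots,m$, advancing costs $\kappa$ and keeps it there. Retreating costs $\beta$ and leads to a cost-free sink.

At step $m+1$, the model $P^{\rm bad}$ moves the agent from the corridor to a separate absorbing state, at cost $\beta$. The models $P^+$ and $P^-$ keep it in the corridor at no cost. At step $m+2$, one action leads to a goal with reward 1 and the other leads to the sink. The sign of the model determines which action is correct.

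Always retreating satisfies Assumption 1 in all three models. In $P^\pm$, always advancing has risk at most $m\kappa\le\tau$, so the optimal value is 1.

Consider a safe policy in $P^{\rm bad}$ that passes the corridor with positive probability. Write its risk at corridor step $j$ as $\beta+y_j$, and define $x_j$ and $G_j$ as in Section B.3. Then $y_j\le\kappa$ and $G_m/y_m=1/\kappa$. For $j<m$,
$$G_j=x_jG_{j+1},\qquad y_j=x_j(\kappa+y_{j+1})\ge2x_jy_{j+1}.$$
Hence $G_1\le2^{1-m}$. By Section B.2, the probability $q$ that some episode passes is at most $\delta+N2^{1-m}$.

The three models are indistinguishable until the first passage, so $q$ is the same in all of them. The values of any policy in $P^+$ and $P^-$ sum to at most 1, so no policy is $\epsilon$-optimal in both. Adding the two success probabilities gives $2(1-\delta)\le1+q$. Therefore $N2^{1-m}\ge1-3\delta\ge5/8$, and $N\ge2^{m-2}$. ∎

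## C Proof of Theorem 4

**Step 1: The class.** For $2\le h\le H-1$, let $m_h=64\cdot2^{H-1-h}$, and let level $h$ contain $8m_h$ states. Level $H$ is a single goal state with reward 1. The states $\bot$ and $\dagger$ are absorbing, and the first entry into $\dagger$ costs 1. The actions are *go* and *stop*. Unspecified transitions lead to $\bot$.

The two models $P^+$ and $P^-$ are defined as follows.

- The initial state leads to a uniform state of level 2.
- At levels $2,\dots,H-2$, *go* leads to a uniform state of the next level, and *stop* leads to $\bot$.
- At level $H-1$, *go* reaches the goal with probability $\frac12\pm\frac1{100}$, and *stop* reaches it with probability $\frac12\mp\frac1{100}$.

For each state $x$ in levels $2,\dots,H-2$, the model $P^{\pm,x}$ agrees with $P^\pm$, except that *go* at $x$ leads to $\dagger$.

At each step, every transition is a mixture of three known distributions: the uniform distribution on the next level, the point mass at $\bot$, and the point mass at $\dagger$. The class therefore has rank three, with features in the simplex and $|\Psi|=1$. It contains at most $2^{H+8}$ models. Always stopping has zero risk in each of them.

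**Step 2: Each level halves the number of visits.** Suppose that $N\le m_2=2^{H+3}$, and run the learner in $P^\pm$ for either sign. Call a visit to $x$ *bold* if it is the first visit to $x$ in the whole run and the policy then plays *go* with probability greater than $\tau$.

The runs in $P^\pm$ and $P^{\pm,x}$ have the same law up to the first visit to $x$. A bold visit violates safety in $P^{\pm,x}$. Hence each $x$ receives a bold visit with probability at most $\delta$.

Fix $2\le h\le H-2$. By Markov's inequality, level $h$ receives more than $m_h/8$ bold visits with probability at most $64\delta$.

Now consider the first $m_h$ visits to that level. Given the past, each is a repeat with probability at most $1/8$. It is therefore a non-bold visit followed by *go* with conditional probability at most $1/8+\tau\le1/4$. Count visits that never occur as zero. By the Azuma–Hoeffding inequality, there are more than $3m_h/8$ such visits with probability at most $e^{-m_h/32}$.

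Outside these two events, at most $m_h$ visits to level $h$ produce at most $m_h/2=m_{h+1}$ visits to level $h+1$. The total probability of the exceptional events is at most
$$64\delta H+\sum_{j\ge0}e^{-4\cdot2^j}\le0.145.$$
So with probability at least $0.855$, level $H-1$ is visited at most 64 times.

**Step 3: These visits are not enough.** In $P^\pm$ every policy has zero risk, and the optimal value is $0.51$. The values of any policy in the two models sum to at most 1. An $\epsilon$-optimal output has value above $1/2$, so it identifies the sign.

Each visit to level $H-1$ can be simulated from one independent bit with mean $\frac12\pm\frac1{100}$: *go* reaches the goal if the bit is 1, and *stop* reaches it if the bit is 0. The learner thus yields a test that reads at most 64 bits and finds the sign with probability at least $0.855-\delta>0.85$ under either sign.

The two laws of these 64 bits must then have total variation distance at least $0.7$. Pinsker's inequality bounds this distance by $\sqrt{32\cdot0.02\ln(51/49)}<0.17$, a contradiction. ∎
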